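# Nearly Sharp Dimension Dependence for Deterministic Smooth Convex Optimization with Serial Finite-Bit Queries and Replies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how dimension enters the eventual convergence rate of deterministic smooth convex optimization when queries and replies are both handled serially. The setting is the finite-bit model of Anonymous (2027), in which a round has one oracle call and $2^{12}d$ actions on sequential tapes. That work proves the rate $\exp(-\gamma_d\sqrt n)$, with stated bounds on $\gamma_d$ of orders $d^{-11}$ and $1$.

We give one uniform program in that model with $\gamma_d=\Omega(1/(d\sqrt{\log\log d}))$. Conversely, consider any deterministic program with $h$ heads that writes or scans each useful query after the preceding useful reply. Even with unrestricted memory and nearest rounding, one fixed smooth objective forces $\gamma_d=O_h(\log^{3/2}d/d)$. The optimal exponent for such programs is therefore $d^{-1+o(1)}\sqrt n$. Without the condition on queries, we prove $\gamma_d=O(\log d/\sqrt d)$. All statements fix the instance before $n\to\infty$, and the lower bounds hold along a subsequence of rounds.

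## 1 Introduction

Accuracy $2^{-m}$ requires about $dm$ gradients when $m$ is large, and a gradient at that precision occupies about $dm$ bits. Reading the replies thus accounts for $d^2m^2$ bit actions. A cutting-plane method also handles a $d\times d$ matrix at every step, which raises its cost to about $d^3m^2$. Counting queries cannot show whether this last factor of $d$ is necessary.

We study the question in the serial model of Anonymous (2027), which identifies $\exp[-\Theta(\sqrt n)]$ as the optimal rate in each fixed dimension and leaves the dependence on dimension open. We show that the extra factor is necessary, up to logarithms, for deterministic programs that submit their queries serially (Section 3.2).

**Contributions.** With $(d,F,a)$ fixed before $n\to\infty$, we obtain the following.

- **An upper construction.** An anytime program reaches accuracy $2^{-m}$ in $O(d^3m^2\log\log(d+2))$ bit actions for all large $m$, under every legal rounding.
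- **A nearly cubic lower construction.** For each deterministic program that submits serially, one fixed smooth objective has gap at least $\exp(-C_h\sqrt n\,\log^{3/2}(d+2)/d)$ infinitely often. Memory is unrestricted, and $C_h$ depends only on the number of heads.
- **The sharp power of the dimension.** For these programs, the optimal bit budget is $d^3\log^2(1/\varepsilon)$ up to powers of $\log d$, with the lower bound holding along a sequence $\varepsilon\to0$.

The main new tool is an entropy inequality, Lemma 10. It limits how much products $M^Tu$ can help in computing a product $My$ when the vectors $u$ have unpredictable low-order digits.

## 2 Related Work

We compare upper bounds by what they charge, and lower bounds by the oracle and the resource they concern.

### 2.1 Upper Bounds

The ellipsoid program of Anonymous (2027) has a stated exponent coefficient of order $d^{-11}$. An intermediate estimate in its proof gives $d^{-13/2}$. Our algorithm borrows its doubling epochs, its target-ball argument, and its use of value probes to obtain short cut normals. That work traces the probes to Karabag et al. (2021).

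We cut at the center of gravity, analyzed by the inequality of Grünbaum (1960), and change coordinates by rank-one dilations as in the ellipsoid method. Jiang et al. (2020) and Obozov & Gasnikov (2026) obtain $O(d^2)$ arithmetic operations per cutting-plane iteration. Those bounds count operations on real numbers.

### 2.2 Lower Bounds

The fixed-instance bound of Anonymous (2027) embeds a scalar objective, so its exponent does not decrease with $d$. Obozov & Gasnikov (2026) determine the smooth query complexity, which has order $d\log(1/\varepsilon)$ at high accuracy. They also propose a cubic deterministic work bound for feasibility in a real-arithmetic model, with the solution placed on the graph of a hidden matrix. This is the closest work bound we know. A separation oracle may choose its normals, whereas our replies must be the values and gradients of one smooth function.

Combining a hidden matrix with a chain of affine pieces comes from the memory lower bounds of Marsden et al. (2022) and Blanchard et al. (2023). Menart et al. (2026) show that limited memory confines useful queries to a small subspace, and our Proposition 8 has a similar form. Their nonsmooth objectives reveal one row of the matrix per call. A smooth objective reveals combinations of rows, and handling these is the main difficulty here.

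Several other ideas are borrowed:

- A short computation sees little of its tapes (Hennie, 1966; Paul et al., 1981).
- Resisting oracles can be smoothed locally (Guzmán & Nemirovski, 2015).
- Advice about a random function can be neutralized by fixing a few of its values (Unruh, 2007).
- Lemma 10 uses conditionally independent copies (Zhang & Yeung, 1998) and conditioning on a variable number of reference samples (Raghavendra & Tan, 2012).

## 3 Problem Setup and Computational Model

An instance consists of a dimension $d\ge1$, a dyadic anchor $a$, and a convex $F:\mathbb R^d\to\mathbb R$ with Lipschitz gradient and attained minimum $F^*$. The program receives only $(d,a)$, in $A$ bits. Apart from the definition of serial submission, the model is that of Anonymous (2027). Unmarked norms are Euclidean, $\mathbb B$ is the unit ball, and $\log$ is natural.

### 3.1 Resource Accounting Model

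A program is a deterministic finite control with $h$ heads on sequential binary tapes. Neither the control nor $h$ depends on $d$. Reading a bit, writing a bit, and moving a head by one cell each cost one action. A round consists of one oracle call followed by at most $2^{12}d$ actions. The report at the end of round $n$ is $z_n$.

### 3.2 Reply and Query Protocol

A query is a stored rational point $x$ with a unary precision $p$. The reply has

$$R(p)=32(d+1)p+8d+12$$

bits. It gives $F(x)$ and the coordinates of $\nabla F(x)$ on the grid $2^{-8p}\mathbb Z$, each within $2^{-8p}$. An overflow reply is possible only if some field has magnitude at least $2^{8p}-2^{-8p}$. The *nearest-grid oracle* uses nearest rounding, with ties toward zero.

A useful reply must be scanned completely before the next useful call. Intervening rounds use the padding query $(a,0)$, whose reply has its own buffer.

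A program **submits serially** if every cell of each useful query record is visited by a head after the preceding useful reply was delivered. Writing each query afresh suffices, as does scanning it before submission. This condition is not required by Anonymous (2027), and we assume it only in Theorem 2(a).

### 3.3 Resource Constraints

Live storage is limited to $2^{20}\{A+d[p+\lceil\log_2(d+1)\rceil]\}$ bits, where $p$ is the working precision. The model lets a program declare its working precision by storing a unary ruler. Our lower bounds ignore the storage limit.

## 4 Main Results

**Theorem 1 (Every-round upper bound).** *There are an absolute constant $c>0$ and one deterministic uniform program that obeys Section 3, submits serially, and has the following property. For every instance there is $n_*$ such that every legal transcript satisfies*

$$F(z_n)-F^*\le\exp\left(-\frac{c\sqrt n}{d\sqrt{\log\log(d+2)}}\right)\qquad(n\ge n_*).$$

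**Theorem 2 (Fixed-instance lower bound).** *Consider a deterministic program with $h$ heads that obeys the work budget and reply protocol, with unrestricted storage. Fix $d\ge1$ and $a=0$. There are a convex $F$ with a minimizer and $1$-Lipschitz gradient, and infinitely many rounds $n$ of its nearest-grid run, for which the following hold.*

*(a) If the program submits serially, then for a constant $C_h$ depending only on $h$,*

$$F(z_n)-F^*\ge\exp\left(-C_h\frac{\log^{3/2}(d+2)}{d}\sqrt n\right).$$

*(b) If it does not, then for an absolute constant $C$,*

$$F(z_n)-F^*\ge\exp\left(-C\frac{\log(d+2)}{\sqrt d}\sqrt n\right).$$

The exponents in Theorems 1 and 2(a) differ by a factor $O_h(\log^{3/2}d\sqrt{\log\log d})$. Section 5 proves Theorem 1. Section 6 proves Theorem 2 from one proposition, which is established in Appendix A.

## 5 Upper Bound: Centroid Cuts in Short Coordinates

### 5.1 Algorithm Overview

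The program stores an affine frame $\Theta(y)=c+By$ with long entries, and a polytope $\mathcal P$ whose description length depends only on $d$. All geometric decisions use $\mathcal P$. The frame undergoes only a few matrix-vector operations per step.

Let $\kappa$ be the largest power of two not exceeding $1/(16d)$. Let $s$ be the least integer with $2^{-s}\le\kappa/(90d^2)$, so $s=\Theta(\log(d+2))$. A number is *short* if it is a multiple of $2^{-s}$ of magnitude at most $d$. Truncation is toward zero.

**Algorithm 1 (epoch $m=1,2,4,\dots$).** Let $c$ be $a$ truncated to $3m$ fractional bits. Set $B=2^mI$ and $\mathcal P=[-1,1]^d$. Repeat the following until $K=4d(m+1)$ stretches have occurred.

1. **Stretch.** Search for a short vector $e$ and a short number $b$ such that $0.9\le\|e\|\le1$ and $|\langle e,y\rangle-b|\le\kappa$ on $\mathcal P$. If they exist, define
$$T(y')=y''-\tfrac12(\langle e,y''\rangle-b)e,\qquad y''=(1+\kappa)y'.$$
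Replace $\Theta$ by $\Theta\circ T$, truncated to $3m$ fractional bits, and replace $\mathcal P$ by $T^{-1}\mathcal P$. After every $ds$ stretches, reset $\mathcal P$ to $[-1,1]^d$.
2. **Cut.** If no stretch is available, let $y$ be the centroid of $\mathcal P$ truncated to $s$ fractional bits. Call $x=\Theta(y)$ a *center*. Using queries of precision $2m$, obtain the observed differences
$$\Delta_i=\widetilde F(x+2^{-7m}Be_i)-\widetilde F(x),\qquad 1\le i\le d,$$
where $e_i$ is the $i$th coordinate vector. End the epoch on overflow or if $\Delta=0$. Otherwise scale $\Delta$ by a power of two so that its sup norm lies in $[1/2,1)$, and truncate it to a short vector $u$. Intersect $\mathcal P$ with $\{y':\langle u,y'-y\rangle\le4d2^{-s}\}$.

At the end, publish the center with the least observed value, if there is one. The previous report remains selected until the copy is complete.

### 5.2 Counting Cuts

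**Lemma 3.** *For arbitrary replies, an epoch makes $O(d(m+s))$ cuts, and $\mathcal P\subseteq\sqrt d\,\mathbb B$ throughout. Every stretch satisfies $1/2\le\det T\le2/3$ and $T^{-1}(\mathcal P\cap\mathbb B)\subseteq\mathbb B$.*

*Proof.* Let $y=T(y')\in\mathcal P$. Then

$$\langle e,y\rangle-b=(1-\|e\|^2/2)(\langle e,y''\rangle-b),$$

so $\|y''-y\|\le\kappa$. Hence $\|y'\|\le(\|y\|+\kappa)/(1+\kappa)\le\max\{1,\|y\|\}$, which gives both inclusions. The determinant $(1+\kappa)^d(1-\|e\|^2/2)$ lies in $[1/2,2/3]$.

At a cut, $\mathcal P$ has width at least $\kappa$ in every direction. Otherwise we could truncate the unit normal and the midpoint of a thinner slab. This changes the affine form by at most $(d+1)2^{-s}\le\kappa/2$ on $\mathcal P$, and so gives a stretch.

The width bound has two consequences. Choosing the vertices of a simplex successively gives $\operatorname{vol}\mathcal P\ge(\kappa/2)^d/d!$. Taking the two cones over a hyperplane section shows that every section has area at most $d\operatorname{vol}(\mathcal P)/\kappa$.

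Since $1/2\le\|u\|\le\sqrt d$, the retained halfspace contains the centroid, and its boundary is within $9d2^{-s}$ of it. Grünbaum's inequality states that a halfspace bounded by a hyperplane through the centroid contains at most a fraction $1-1/\mathrm e$ of the volume. A cut therefore retains at most the fraction $1-1/\mathrm e+1/10<3/4$.

A stretch at most doubles the volume. If $N$ cuts occur between resets, then $2^{d+ds}(3/4)^{N-1}\ge(\kappa/2)^d/d!$, so $N=O(ds)$. There are at most $K/(ds)+1$ such blocks. ∎

### 5.3 Rounded Updates and Error Control

**Lemma 4.** *For each instance and all sufficiently large $m$, uniformly over legal replies, epoch $m$ publishes a point with gap at most $2^{-m}$.*

*Proof.* Fix a minimizer $x^*$ and a smoothness constant $L\ge1$. Before truncation, a stretch multiplies $\|B\|$ by at most $1+\kappa$. Also $(1+\kappa)^K\le \mathrm e^{(m+1)/4}$. For large $m$ we thus have $\|B\|\le2^{2m}$, and all queries have norm at most $2^{3m}$. Every field is $O(2^{6m})$, so there is no overflow.

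Suppose that every center has gap greater than $L4^{-m}$. We claim that after $i$ stretches,

$$\Theta(\mathcal P\cap\mathbb B)\supseteq x^*+(2^{-m}-2di\,2^{-3m})\mathbb B\supseteq x^*+2^{-m-1}\mathbb B.\tag{1}$$

This holds initially. Exact stretches and resets preserve it, by Lemma 3. Truncation changes $\Theta$ by at most $2d2^{-3m}$ on $\mathbb B$, so it lowers the support function of the left side by at most that amount.

Now consider a cut, and put $g=B^T\nabla F(x)$. Let $y'\in\mathcal P\cap\mathbb B$ map into $x^*+2^{-m}\mathbb B$. Smoothness and convexity give

$$\langle g,y'-y\rangle\le F(\Theta(y'))-F(x)\le-\tfrac L24^{-m}.$$

Since $\|y'-y\|\le2\sqrt d$, we have $\|g\|\ge4^{-m}/(4\sqrt d)$. Taylor's inequality gives $\Delta=2^{-7m}g+O(2^{-10m})$, a relative error of $O(2^{-m})$. Hence $\Delta\ne0$, and $u$ is within $2\sqrt d\,2^{-s}$ of a positive multiple of $g$. It follows that $\langle u,y'-y\rangle\le4d2^{-s}$. This proves (1) and shows that all $K$ stretches occur.

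By (1), $\sigma_{\min}(B)\ge2^{-m-1}$ before and after each truncation. Together, the truncations multiply $|\det B|$ by at most $(1+d2^{1-2m})^{dK}\le2$. At the end of the epoch,

$$|\det B|\le2\cdot2^{md}(2/3)^{4d(m+1)}<2^{-d(m+1)},$$

which contradicts (1). So some center has gap at most $L4^{-m}$. Selection by observed value adds at most $2^{1-16m}$. ∎

### 5.4 Resource Bounds and Anytime Convergence

Between resets, $\mathcal P$ undergoes $O(ds)$ operations with short coefficients. Searching for $(e,b)$ and computing the exact centroid therefore take time and space bounded in terms of $d$ alone. For large $m$, these costs are absorbed by the ones below.

Store $B$ by columns. A stretch computes

$$c+\tfrac b2Be\qquad\text{and}\qquad(1+\kappa)\bigl(B-\tfrac12(Be)e^T\bigr),$$

and a cut computes $c+By$. Each needs $O(d^2)$ products of an $O(m)$-bit number with a short number, arranged in sequential passes.

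Two $s$-bit integers can be multiplied in $O(s\log s)$ steps on a multitape machine (Harvey & van der Hoeven, 2021). Splitting the long factor into $s$-bit blocks makes each product cost $O(m\log s)$. Writing the $d+1$ queries of a cut afresh and scanning their replies costs $O(d^2m)$. By Lemma 3, a late epoch costs $O(d^3m^2\log s)$ actions, with an absolute constant.

To obey the storage limit, lengthen the precision ruler by one mark before any work head enters a new cell. The ruler then dominates the work storage, and the working precision remains $O_d(A+m)$.

While scanning each bit of a padding reply, execute one pending action of the computation. Including ruler upkeep and rewinding, this uses at most $100R(0)<2^{12}d$ actions per round. It advances the computation by $R(0)\ge8d$ actions unless a useful call is ready. Each useful call adds $O(1)$ rounds.

A late epoch therefore takes $O(d^2m^2\log s)$ rounds. Summing over the doubling epochs, a round $n$ in a sufficiently late epoch $m$ satisfies $n=O(d^2m^2\log s)$. Its report has gap at most $2^{-m/2}$ by Lemma 4. This proves Theorem 1. ∎

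## 6 Lower Bound: A Fixed Smooth Instance

### 6.1 Construction Overview

The objective has a thin valley along the graph of a random matrix $M$. To make progress, a program must query the valley in a new direction $y$, which requires $My$ to about $m$ bits. The matrix occupies about $d^2m$ cells at that precision, and a short computation can reach only a small part of them. We force about $dm$ changes of direction, each costing about $d^2m$ actions, up to logarithms.

Set

$$k=\lfloor d/100\rfloor,\qquad l=d-k,\qquad r=\left\lfloor\frac{k}{2000\log k}\right\rfloor.$$

For part (a), let $t=\lfloor c_0r/h\rfloor$, where $c_0\le1$ is an absolute constant fixed in Appendix A.3. For part (b), let $t=2$.

Anonymous (2027, Theorem 23 and its proof) gives, for every $d$, an objective with $1$-Lipschitz gradient whose nearest-grid run has gap at least $c\exp(-289\sqrt n)$ infinitely often, for some $c>0$. That result covers bounded $d$. We may therefore assume that $k$ is large and $2\le t\le r$.

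The objective is built in infinitely many *stages*. Each stage has a parameter $m$, a sufficiently large multiple of $128$, and uses

$$P=8tm,\qquad \nu=\frac{(t-1)m}{128},\qquad \Lambda=\left\lfloor\frac{m}{2\log_2k}\right\rfloor.$$

From here on, $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$. Their constants may depend on $d$, the program, and the earlier stages.

### 6.2 Nested Smooth Patches

For $\alpha,\beta\ge0$, define

$$N(\alpha,\beta)=\begin{cases}\alpha,&\alpha\ge\beta,\\(\alpha^2+\beta^2)/(2\beta),&\alpha<\beta.\end{cases}$$

This is the reverse Huber function (Owen, 2007). It satisfies $\max\{\alpha,\beta/2\}\le N(\alpha,\beta)\le\max\{\alpha,\beta\}$.

**Lemma 5.** *If $f_1,f_2\ge0$ are convex on $\mathbb R^d$ with $\lambda$-Lipschitz gradients, then $N(f_1,f_2)$ is convex with a $10\lambda$-Lipschitz gradient. Its gradient is a combination of $\nabla f_1$ and $\nabla f_2$ with coefficients in $[0,1]$.*

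*Proof.* First assume $f_2>0$. The formula $N(\alpha,\beta)=\min_{\theta\ge\beta}(\alpha^2/\theta+\theta)/2$ shows that $N$ is convex and nondecreasing. With $\omega=\min\{1,f_1/f_2\}$, the gradient is $\omega\nabla f_1+\frac12(1-\omega^2)\nabla f_2$. It is locally Lipschitz, with derivative almost everywhere equal to

$$\omega\nabla^2f_1+\tfrac12(1-\omega^2)\nabla^2f_2+\mathbf 1_{\{f_1<f_2\}}f_2^{-1}(\nabla f_1-\omega\nabla f_2)^{\otimes2}.$$

Since $\|\nabla f_i\|^2\le2\lambda f_i$, this has norm at most $10\lambda$. For the general case, replace $f_2$ by $f_2+\epsilon$ and let $\epsilon\downarrow0$. ∎

**Bases.** Let $F_0=\operatorname{dist}(\cdot,\mathbb B)^2/20$. A convex function $F^\circ\ge F_0$ with $1$-Lipschitz gradient is a *base* if:

- its zero set has nonempty interior; and
- on a bounded open neighborhood $\Omega$ of its zero set, it agrees with a nonnegative convex function on $\mathbb R^d$ whose gradient is $1/10$-Lipschitz.

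The function $F_0$ is a base. A stage starts from a base $F^\circ$ and a finite prefix of its run. Choose coordinates $x=x_0+\varrho(y,\xi)$, with $y\in\mathbb R^k$ and $\xi\in\mathbb R^l$, so that $\{\|y\|_\infty\le1,\ \|\xi\|_\infty\le k+1\}$ lies in the interior of the zero set. Then choose $m$ larger than all earlier precisions and stage parameters.

**The valley.** Let $M$ be an $l\times k$ matrix with independent entries uniform on $2^{-P}\mathbb Z\cap[0,1)$. Fix a smooth function $\chi$ that equals $1$ on $[-1,1]^l$ and is supported in $(-2,2)^l$. Independently of $M$, draw independent uniform vectors $\gamma_{j,\beta}\in[0,1]^l$. Set

$$\phi(\zeta)=\tfrac12\|\zeta\|^2+m^{-2}\sum_{|j|\le P+2}\ \sum_{\substack{\beta\in\mathbb Z^l\\ \|\beta\|_\infty\ge2}}4^{-j}\chi(2^j\zeta-\beta)\langle\gamma_{j,\beta},2^j\zeta-\beta\rangle,\qquad\psi=\nabla\phi.\tag{2}$$

The perturbation hides the low-order digits of $\zeta$. Without it, one gradient would reveal $My$.

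At each point only $O(m)$ terms are nonzero, so $\nabla^2\phi=I+O(1/m)$. Also $\phi(0)=0$ and $\psi(0)=0$. Define

$$\Phi(\zeta)=\int_0^{(\phi(\zeta)-2^{-5m})_+}\min\{1,\theta\}\,d\theta.$$

This function is convex with an $O(1)$-Lipschitz gradient, and it vanishes near $0$. If $\|\zeta\|>2^{-2m}$, then $\Phi(\zeta)\ge2^{-8m-7}$.

**The floor.** A stage has levels $i=0,\dots,\Lambda-1$. Put $\rho_i=k^{-2i}$ and $\sigma_i=2^{-9m}\rho_i^2$. For $i\le\Lambda$ we have $\rho_i\ge2^{-m}$ and $\sigma_i\ge2^{-11m}$.

Level $i$ has a center $c_i$ and a local coordinate $\bar y=(y-c_i)/\rho_i$, where $c_0=0$ and $\|c_{i+1}-c_i\|_\infty\le\rho_i/4$. It contributes affine *pieces* of two kinds:

$$\begin{aligned}&\text{walls:}&&8k\sigma_i(\pm\bar y_\alpha-\tfrac12),&&1\le\alpha\le k,\\ &\text{cuts:}&&\sigma_i(\langle g_q,\bar y\rangle+2-qk^{-2}),&&g_q\in\{\pm1\}^k,\ 1\le q\le k^2.\end{aligned}$$

One *final piece* $\sigma_\Lambda(\frac14\pm\bar y_1)$, in the coordinate centered at $c_\Lambda$, ends the stage.

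Let $f_0$ be the maximum of zero and the pieces installed so far. Define

$$f(y)=\min_{y'}\{f_0(y')+\tfrac12\|y-y'\|^2\},$$

$$E(x)=2^{-17m}N\bigl(\Phi(\xi-My),f(y)\bigr),\qquad F^+=N(F^\circ,E).$$

All pieces have slope $O(2^{-9m})$. The minimizing $y'$ is therefore within $O(2^{-9m})$ of $y$, and $f_0-O(2^{-18m})\le f\le f_0$. The envelope $f$ has a $1$-Lipschitz gradient and the same zero set as $f_0$.

The gradient of $E$ is $O(2^{-17m})$-Lipschitz, and $E(x)=O(2^{-17m})(1+\|x\|^2)$. Since $F^\circ$ grows quadratically, $F^+=F^\circ$ outside a compact subset of $\Omega$. Applying Lemma 5 on $\Omega$ shows that $F^+$ is convex with a $1$-Lipschitz gradient. Moreover,

$$F^+\ge F^\circ,\qquad F^+(x)\ne F^\circ(x)\ \Longrightarrow\ F^+(x)\le2^{-16m-1}.\tag{3}$$

Where the two values agree, so do the gradients, because $F^+-F^\circ$ has a minimum there. Where they differ, both gradients have norm at most $2^{-8m}$. Consequently $F^+$ and $F^\circ$ give identical replies at every precision $p<m$.

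### 6.3 Compatible Replies

A query $(x,p)$ is *deep* if $p\ge m$ and $x\in\Omega$. Every other query receives the reply of $F^\circ$. At level $i$, a deep query is *informative* if

$$\|\xi-My\|\le2^{-2m}\qquad\text{and}\qquad\|\bar y\|_\infty\le1.$$

A level lasts $\lfloor r/4\rfloor\nu$ rounds and alternates between two kinds of *phase*. A *wait* ends when the next deep reply is delivered. A *window* starts at that delivery and lasts $\nu$ rounds, counting the delivery round. The end of the level truncates the current phase. At most $2\lfloor r/4\rfloor+2\le r$ phases begin.

A window contains at most $2^{12}d\nu=32d(t-1)m$ actions. Among the deep queries issued in it, all but the last have their replies fully scanned in it. These queries satisfy

$$\sum p\le(t-1)m.\tag{4}$$

Thus a phase has at most $t$ deep queries, and a level has at most $rt\le k^2$.

**Algorithm 2 (level $i$, given $v_1,\dots,v_r\in\{\pm1\}^k$).** Put $V_j=v_1+\dots+v_j$. Install the walls and set $\mathcal D=\{\pm1\}^k$. Suppose that the $q$th informative query occurs in phase $j$, at the local point $\bar y^q$.

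1. Let $\mathcal C_q$ consist of the $\lceil2^k/(8k^2)\rceil$ elements $g\in\mathcal D$ with the largest $\langle g,\bar y^q\rangle$. Let $\tau_q$ be the smallest of these values.
2. Choose $g_q\in\{\pm1\}^k$ to minimize $\langle g,V_j\rangle$ subject to
$$\langle g,\bar y^q\rangle\ge\tau_q-\tfrac14k^{-2},\qquad\langle g,\bar y^{q'}\rangle\le\tau_{q'}+\tfrac14k^{-2}\quad(q'<q).\tag{5}$$
3. Install the $q$th cut, and remove $\mathcal C_q$ from $\mathcal D$.

Answer each query using the current $F^+$, after installing its cut if it has one. At the end, set $c_{i+1}=c_i+\rho_iV_r/(4r)$. All ties are broken lexicographically.

Every member of $\mathcal C_q$ satisfies (5), so $g_q$ exists. The set $\mathcal D$ always contains at least $3/4$ of the cube, so $\tau_q\ge0$.

**Lemma 6.** *Pieces installed after a query do not change its reply.*

*Proof.* Only deep queries need checking. If $\|\xi-My\|>2^{-2m}$, then $\Phi\ge2^{-8m-7}$, while every possible $f$ is $O(2^{-9m})$ on $\Omega$. Near this query, $E$ does not depend on $f$.

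Otherwise let $i$ be the current level. A piece with index $i'>i$, including the final piece, has value at most

$$8k\sigma_{i'}\bigl(1+\|y-c_{i'}\|_\infty/\rho_{i'}\bigr)\le\tfrac14\sigma_i\max\{1,\|\bar y\|_\infty\}.$$

If $\|\bar y\|_\infty>1$, some wall has value at least $4k\sigma_i\|\bar y\|_\infty$. It exceeds every later piece by at least $\sigma_i$.

If the query is informative, its own cut has value at least $3\sigma_i/4$. By (5), that cut also exceeds every later cut of the same level by at least $\sigma_ik^{-2}/2$.

In both cases the margin is at least $2^{-12m}$. Each piece varies by only $O(2^{-18m})$ between $y$ and the minimizer $y'$ defining $f(y)$. Later pieces therefore leave $f_0(y')$ unchanged, and they can only increase $f_0$ elsewhere. So $y'$ remains the minimizer, and both $f(y)$ and $\nabla f(y)=y-y'$ are unchanged. ∎

### 6.4 Keeping a Minimizer Alive

Call $(v_1,\dots,v_r)$ *successful* if $\langle g_q,V_r\rangle\le-k/4$ for every cut of the level. In that case all pieces of level $i$ are negative on the next box $\{\|y-c_{i+1}\|_\infty\le\rho_{i+1}\}$. Indeed, on that box $\|\bar y\|_\infty\le1/4+k^{-2}$, and each cut is at most $\sigma_i(-k/(16r)+1/k+2)<0$.

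Each level uses its first successful sequence. If there is none, the construction stops.

Fix $M$, $\phi$, the earlier levels, and a prefix $v_1,\dots,v_{j-1}$. Each value of $v_j$ determines a *branch* of phase $j$. The phase is *covered* if there are at most $k^{2t}$ linear subspaces of $\mathbb R^k$, each of dimension at most $r$, with this property: for every branch, one of these subspaces is within distance $k^{-4}$ of all its informative points.

A wait is always covered, since it has at most one deep query and that query does not depend on $v_j$. A phase that never begins counts as covered.

**Lemma 7.** *If every phase of a level is covered for every prefix, then the level has a successful sequence.*

*Proof.* Draw the $v_j$ independently and uniformly. By Doob's inequality, $\max_j\|V_j\|^2\le4rk$ with probability at least $3/4$.

Condition on a prefix with $\|V_{j-1}\|^2\le4rk$. Let $\mathcal D'$ consist of those $g$ that belong to $\mathcal D$ at the start of phase $j$ and satisfy $\langle g,V_{j-1}\rangle\le k/8$. By Hoeffding's inequality, the last condition excludes a subset of the cube of density at most $\exp(-k/(512r))\le k^{-3}$.

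For each covering subspace, partition $\mathcal D'$ into at most $k^{4r}$ cells whose projections onto the subspace have diameter at most $k^{-3}$. Call a cell *heavy* if its density is at least $k^{-4r-3}$, which exceeds $\mathrm e^{-k/32}$. In each partition, the other cells have total density at most $k^{-3}$.

Let $X$ be the Hamming distance from $-v_j$ to a fixed heavy cell. The bounded-differences inequality bounds each tail at distance $\theta$ from $\mathbb EX$ by $\exp(-2\theta^2/k)$. Since $\Pr(X=0)\ge\mathrm e^{-k/32}$, it gives $\mathbb EX\le k/8$ and then $\Pr(X>k/4)\le\mathrm e^{-k/32}$. Except with probability $k^{2t+4r}\mathrm e^{-k/32}\le\mathrm e^{-k/40}$, every heavy cell therefore contains some $g$ with $\langle g,v_j\rangle\le-k/2$.

Assume this event, and use the partition for a subspace that covers the actual branch. Each set $\mathcal C_q$ of the phase has density greater than $2k^{-3}$, so it meets a heavy cell. For $g,g'$ in that cell and any informative $\bar y$ of the phase,

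$$|\langle g-g',\bar y\rangle|\le k^{-3}\sqrt k+2\sqrt k\,k^{-4}\le\tfrac14k^{-2}.$$

The constraints from earlier phases hold throughout $\mathcal D'$. The whole cell thus satisfies (5), and so $\langle g_q,V_j\rangle\le k/8-k/2=-3k/8$.

Given $v_1,\dots,v_j$, the quantity $\langle g_q,V_r-V_j\rangle$ is a sum of at most $rk$ independent signs. It exceeds $k/8$ with probability at most $k^{-3}$. The total failure probability is at most $1/4+r\mathrm e^{-k/40}+rtk^{-3}<1$. ∎

**Proposition 8 (Windows are covered).** *Assume serial submission and the value of $t$ for part (a). For all sufficiently large $m$, every level $i$, and every prefix, the following event has probability less than $m^{-2}$ over $(M,\phi)$: the construction reaches level $i$, and that prefix leads to a window that is not covered.*

The proof is in Appendix A.

### 6.5 A Fixed Objective and the Rate Lower Bound

There are $O(m)$ pairs of a level and a prefix. In part (a), Proposition 8 gives an outcome $(M,\phi)$ that avoids all the exceptional events. In part (b), a window has at most $32dm<R(m)$ actions. It cannot finish scanning the reply that opened it, so it contains no deep query and is covered. In both cases, Lemma 7 carries the construction through all $\Lambda$ levels.

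Let $n$ be the last round of the stage. Choose the sign of the final piece so that its value at $z_n$ is at least $\sigma_\Lambda/4$. Then $f\ge2^{-12m}$ at that report. For an absolute constant $c_1>0$,

$$F^+(z_n)\ge2^{-30m},\qquad n\ge\Lambda\lfloor r/4\rfloor\nu\ge\frac{c_1ktm^2}{\log^2k}.\tag{6}$$

The boxes are nested, so $f$ vanishes on an open part of the last box. By the walls of level $0$, it vanishes only where $\|y\|_\infty\le1/2$. The zero set of $E$ therefore has nonempty interior and lies in the interior of the zero set of $F^\circ$. Near it, $F^+=E/2$. Hence $F^+$ is a base. By (3) and Lemma 6, it generates the entire run so far.

Repeat this construction to obtain bases $F_0\le F_1\le\cdots$. By (3), they converge uniformly to a convex function $F$ with a $1$-Lipschitz gradient. Their zero sets are nested, compact, and nonempty, so $F$ attains the minimum $F^*=0$.

Wherever $F\ne F_i$, we have $F\le2^{-16m'-1}$, where $m'$ is the parameter of stage $i+1$. The argument following (3) shows that $F$ and $F_i$ agree on every reply of the first $i$ stages. By determinism, the nearest-grid run on the single function $F$ is the constructed run.

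At the end of every stage, (6) now gives

$$F(z_n)-F^*\ge\exp\left(-C\log k\sqrt{\frac n{kt}}\right)$$

with an absolute $C$. Substituting $t=\lfloor c_0r/h\rfloor$ proves part (a), and substituting $t=2$ proves part (b). ∎

## 7 Discussion and Limitations

For deterministic programs that submit serially, the coefficient of $\sqrt n$ is $1/d$ up to logarithms. At high accuracy, access to the stored geometry costs almost $d$ times as much as reading an optimal number of gradients.

The lower bound depends on sequential tapes and makes no claim about random-access machines. Serial submission is used once, to ensure that the oracle cannot parse cells that the heads have not visited. Without it, our bounds leave the coefficient between $d^{-1}$ and $d^{-1/2}$, up to logarithms.

The results are eventual. Algorithm 1 uses exhaustive searches whose cost depends only on $d$, so its onset can be very late. The logarithmic gap and the corresponding question for randomized programs are not resolved here.

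## References

Anonymous. Sharp root-exponential rates for smooth convex optimization in a serial finite-bit model. Submitted to ICLR, 2027.

M. Blanchard, J. Zhang, and P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal. arXiv:2302.04963, 2023.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10, 1960.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31, 2015.

D. Harvey and J. van der Hoeven. Integer multiplication in time $O(n\log n)$. *Annals of Mathematics*, 193, 2021.

F. C. Hennie. On-line Turing machine computations. *IEEE Transactions on Electronic Computers*, 15, 1966.

H. Jiang, Y. T. Lee, Z. Song, and S. C. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. *STOC*, 2020.

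M. O. Karabag, C. Neary, and U. Topcu. Smooth convex optimization using sub-zeroth-order oracles. arXiv:2103.00667, 2021.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. arXiv:2203.15260, 2022.

M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

M. Obozov and A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.

A. B. Owen. A robust hybrid of lasso and ridge regression. *Contemporary Mathematics*, 443, 2007.

W. J. Paul, J. I. Seiferas, and J. Simon. An information-theoretic approach to time bounds for on-line computation. *Journal of Computer and System Sciences*, 23, 1981.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

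D. Unruh. Random oracles and auxiliary input. *CRYPTO*, 2007.

Z. Zhang and R. W. Yeung. On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, 44, 1998.

## A Proof of the Window Bound

The proof has three parts. Differences of values of $\psi$ are almost uniformly random. Products of $M^T$ with such vectors carry little information about any product $My$. A window that is not covered would therefore give too short a description of $M$.

Entropies are in bits. The *grid* is $2^{-P}\mathbb Z$, and $[x]$ denotes coordinatewise rounding down to it. We repeatedly use the following count. If a vector $x$ with $b$ coordinates is known within $O(2^{-j})$, where $0\le j\le P$, then $b(P-j)+O(1)$ further bits determine $[x]$.

### A.1 Unpredictable Increments

Let $\zeta_0=0,\zeta_1,\dots,\zeta_K$ be distinct grid points of norm $O(1)$ in $\mathbb R^l$, with $K=O(1)$. We call them *addresses*. For $q\ge1$, let $\pi(q)<q$ index the nearest earlier address in sup norm. Define the integer $j_q$ and the *increment* $u_q$ by

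$$2^{-j_q}\le\|\zeta_q-\zeta_{\pi(q)}\|_\infty<2^{1-j_q},\qquad u_q=\bigl[2^{j_q}(\psi(\zeta_q)-\psi(\zeta_{\pi(q)}))\bigr].$$

Then $u_q=O(1)$ and

$$\psi(\zeta_q)=\psi(\zeta_{\pi(q)})+2^{-j_q}u_q+O(2^{-P}).\tag{7}$$

**Lemma 9.** *For fixed addresses, each value of $(u_1,\dots,u_K)$ has probability at most $(4m^22^{-P})^{Kl}$.*

*Proof.* For index $q$, take $j=j_q+2$ and an integer vector $\beta$ nearest to $2^j\zeta_q$. Every earlier address $\zeta$ satisfies $\|2^j\zeta-\beta\|_\infty\ge7/2$. Taking $\zeta=0$ shows that the term $(j,\beta)$ occurs in (2).

This term vanishes near all earlier addresses, so it does not affect $u_1,\dots,u_{q-1}$. Before rounding, it contributes exactly $\gamma_{j,\beta}/(4m^2)$ to $u_q$. Given all other coefficients, each value of $u_q$ therefore has probability at most $(4m^22^{-P})^l$. Multiply these conditional bounds. ∎

### A.2 Information in Transposed Products

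Let $G$ be the $l\times l$ identity plus a matrix of independent entries uniform on $[0,1/(2l)]$. It is independent of all other variables and is used only in the analysis. Both $G$ and $G^{-1}$ have norm at most $2$. Write $G_s$ for its columns, and set

$$B_s=[M^TG_s],\qquad Q_s=(G,B_1,\dots,B_s),\qquad S=\lfloor l/4\rfloor.$$

Our parameters satisfy $t\le S$.

**Lemma 10 (Transposed products).** *Let $M,\Sigma,Z,u_1,\dots,u_t$ be finitely valued random variables. Assume that $M\in[0,1)^{l\times k}$ and $u_q\in\mathbb R^l$ have grid entries of size $O(1)$. Let $W$ be an $l\times t$ matrix determined by $\Sigma$, with entries $O(1)$. Suppose that, for some $D,\Delta\ge0$,*

$$H(M\mid\Sigma)\ge lkP-D,\qquad H(u_1,\dots,u_t\mid M,\Sigma,Z)\ge tlP-\Delta.$$

*Put $X_0=(\Sigma,[M^TW])$ and $X_q=(X_{q-1},u_q,[M^Tu_q])$. Then*

$$\sum_{s=1}^SI(Z;X_t\mid X_0,Q_s)\le3l\Delta+2D+tH(Z)+o(m).$$

*Proof.* Write

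$$H_s(X)=H(B_{s+1}\mid X,Q_s),\qquad\Delta_q=lP-H(u_q\mid M,\Sigma,Z,u_{<q}).$$

Then $\sum_q\Delta_q\le\Delta$. We bound the entropy of each product $M^Tu_q$ above and below by that of a reference product $B_s$, and then telescope. In the first two steps, fix $q$ and write $u=u_q$.

**1. Upper comparison.** We claim that, for $1\le s\le l$,

$$H([M^Tu]\mid X_{q-1},u,Q_s)\le H_{s-1}(X_{q-1})+o(m).\tag{8}$$

Given $B_s$, the vector $[M^T(G_s+u/m)]$ determines $[M^Tu]$ up to $O(\log m)$ bits. The left side is therefore at most

$$H([M^T(G_s+u/m)]\mid X_{q-1},u,Q_{s-1})+o(m).$$

The column $G_s$ is independent of $M$ and the other conditioning variables jointly. Translating its distribution by $u/m$ changes it by $O(1/m)$ in total variation. The entropies being averaged are $O(m)$, so removing the translation changes the average by $O(1)$. Dropping $u$ from the conditioning gives (8).

**2. Lower comparison.** Let $\lambda=[G^{-1}u]$. For $0\le s<l$, put

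$$\Delta_{q,s}=P-H(\lambda_{s+1}\mid M,X_{q-1},Z,G,\lambda_{>s+1}).$$

Each $\Delta_{q,s}$ is at least $-O(1)$, and the chain rule gives $\sum_s\Delta_{q,s}=\Delta_q+O(1)$. We claim that

$$H_s(X_q,Z)\le H([M^Tu]\mid X_{q-1},u,Z,Q_s)+\Delta_q+k\Delta_{q,s}+o(m).\tag{9}$$

Set $Y=(X_{q-1},Z,Q_s,\lambda_{>s+1})$. Let $u'$ be a conditionally independent copy of $u$ given $(M,Y)$, and put $\lambda'=[G^{-1}u']$. Let $J$ be the largest integer in $[0,P]$ with $|\lambda'_{s+1}-\lambda_{s+1}|\le2^{-J}$, or $0$ if there is none. Then

$$P-\Delta_{q,s}=H(\lambda'_{s+1}\mid M,Y,u)\le H(J)+P-\mathbb EJ+O(1),$$

so $\mathbb EJ\le\Delta_{q,s}+o(m)$.

Because $\lambda'_{>s+1}=\lambda_{>s+1}$,

$$u'-u=\sum_{i\le s+1}(\lambda'_i-\lambda_i)G_i+O(2^{-P}).$$

The variables $Y,u,u',[M^Tu],[M^Tu']$ thus determine $M^TG_{s+1}$ within $O(2^{J-P})$. It follows that

$$H(B_{s+1}\mid Y,u,[M^Tu],u')\le H([M^Tu']\mid Y,u')+k\,\mathbb EJ+O(1).$$

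Removing $u'$ from the conditioning on the left increases that entropy by at most

$$H(u'\mid Y)-H(u'\mid M,Y,u)=I(u;M\mid Y)\le I(u;M\mid X_{q-1},Z,Q_s)\le\Delta_q+O(1).$$

The middle inequality holds because $\lambda_{>s+1}$ is a function of $(u,G)$. Finally, $(M,Y,u')$ and $(M,Y,u)$ have the same distribution. This proves (9).

**3. Reference products have almost full entropy.** Put $\delta_s=kP-H_s(X_t)$, so $\delta_s\ge-O(1)$. We claim that

$$\sum_{0\le s<2S}\delta_s\le D+\Delta+O(1).\tag{10}$$

The hypotheses give $H(M\mid\Sigma,u_{\le t},G)\ge lkP-D-\Delta-O(1)$. Choose a matrix $\Pi$ with $2t$ orthonormal columns, determined by $(\Sigma,u_{\le t})$, whose range contains the columns of $W$ and all the $u_q$. The variable $[M^T\Pi]$ has entropy at most $2tkP+O(1)$. Together with $(\Sigma,u_{\le t})$, it determines $X_t$ up to $O(1)$ bits.

Let $\varsigma$ be the least singular value of $(\Pi,G_1,\dots,G_{2S})$. Each $G_s$ lies within $\epsilon$ of a given proper subspace with probability $O(\epsilon)$. Applying this to the successive Gram–Schmidt heights gives $\mathbb E\log(1/\varsigma)=O(1)$.

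Once $[M^T\Pi]$ and $B_{\le2S}$ are also given, $M$ therefore has conditional entropy at most $(l-2t-2S)kP+O(1)$. Subtracting gives $H(B_{\le2S}\mid X_t,G)\ge2SkP-D-\Delta-O(1)$, which is (10).

**4. Telescoping.** By (10), there is $S'\in[S,2S)$ with $\delta_{S'}\le(D+\Delta)/S+O(1)$. We also have $I(Z;u_q\mid X_{q-1},Q_s)\le\Delta_q+O(1)$. Combining this with (8) and (9) yields

$$I(Z;X_q\mid X_{q-1},Q_s)\le H_{s-1}(X_{q-1})-H_s(X_q,Z)+2\Delta_q+k\Delta_{q,s}+o(m).\tag{11}$$

The chain rule gives

$$\sum_{s=1}^{S'}H_{s-1}(X_{q-1})=H(B_{\le S'}\mid X_{q-1},G)$$

and

$$\begin{aligned}\sum_{s=1}^{S'}H_s(X_q,Z)&\ge H(B_{\le S'+1}\mid X_q,G)-H(Z)-kP-O(1)\\&\ge H(B_{\le S'}\mid X_q,G)-\delta_{S'}-H(Z)-O(1).\end{aligned}$$

Sum (11) over $1\le s\le S'$ and $1\le q\le t$. The entropies of $B_{\le S'}$ telescope in $q$, and their total is at most $\sum_{s<S'}\delta_s+O(1)$. Using (10) and $t\le S$, we obtain

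$$\sum_{s=1}^{S'}I(Z;X_t\mid X_0,Q_s)\le2(D+\Delta)+tH(Z)+(2S'+k)\Delta+o(m).$$

Every summand is nonnegative, and $2+2S'+k\le3l$. ∎

### A.3 Replaying a Window

We now prove Proposition 8. Suppose that its event has probability at least $m^{-2}$, and condition on that event throughout.

Let the *snapshot* $\Sigma_0$ contain the following data at the start of the window:

- the control state, the head positions, and all cells within distance $32d(t-1)m$ of a head;
- the centers $c_0,\dots,c_i$;
- the vector $Mc_i$ to $2m$ fractional bits.

The head positions need $O(\log m)$ bits. The centers need at most $\Lambda k\log_2(2r+1)+O(1)\le km+O(1)$ bits. Since $d\le101k$, the total is at most an absolute constant times $hktm$. Fix $c_0$ small enough that

$$H(\Sigma_0)\le rkm.\tag{12}$$

During the window, the heads stay within the recorded cells. The window begins at a useful delivery, so serial submission places every useful query record issued in the window within those cells. The snapshot and the preceding replies therefore determine each query exactly. Replies to queries that are not deep come from the fixed function $F^\circ$.

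At a deep query, with $\zeta=\xi-My$, the gradient has the form

$$\nabla F^+(x)=\alpha_0\nabla F^\circ(x)+\alpha_1\bigl(-M^T\psi(\zeta),\psi(\zeta)\bigr)+\alpha_2(\nabla f(y),0),\qquad\alpha_0,\alpha_1,\alpha_2\in[0,1].$$

By Carathéodory's theorem, $\nabla f(y)$ is determined by at most $k+1$ pieces that are active at the minimizer $y'$, counting zero as a piece. Given the centers, each piece has a description of $O(\log m)$ bits.

Suppose that $\psi(\zeta)$ and $M^T\psi(\zeta)$ are available within $O(2^{-P})$, and that $8p\le P$. The rounded value and the three coefficients take $32p+O(1)$ bits. The pieces and the corrections needed for exact rounding take $O(\log m)$ more. These data determine the reply.

The last deep reply of a branch is not needed. The others satisfy (4), and hence $8p\le P$. We obtain the following statement.

> **Replay.** Given $\Sigma_0$ and these approximations, a hint of $32tm+o(m)\le km/2$ bits determines all deep queries of a branch.

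A *list* is a sequence of at most $2r+1$ branches, each chosen as a measurable function of $(M,\phi)$. Assign $t$ addresses to each branch in order. A deep query receives the unused nonzero grid point nearest to its residual $\xi-My$. Any remaining slots receive the unused nonzero grid points nearest to $0$.

An address assigned to a query is within $O(2^{-P})$ of its residual. We include the pairs $(\pi(q),j_q)$ in the hint, within its $o(m)$ allowance.

### A.4 Removing the Predictable Branches

Consider a list of $b$ branches, and let $U$ denote all its increments. Given $M$, $\Sigma_0$, $U$, and the hints, equation (7) lets us replay the branches and recover their addresses. Hence

$$H(\text{addresses}\mid M,\Sigma_0,U)\le bkm/2.$$

By Lemma 9, each value of $(M,\text{addresses},U)$ has conditional probability at most $m^22^{-lkP}(4m^22^{-P})^{btl}$. Together with (12), this gives

$$H(M,U\mid\Sigma_0)\ge lkP+btlP-rkm-bkm/2-o(m).\tag{13}$$

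Start with the empty list. Append a branch whenever some choice gives new increments whose entropy, given $(M,\Sigma_0,U)$, is less than $tlP-km$. After $b$ such steps,

$$H(M,U\mid\Sigma_0)\le lkP+b(tlP-km).$$

For large $m$, this contradicts (13) at $b=2r+1$. The process therefore stops with $b\le2r$. For the resulting list, (13) gives

$$H(M\mid\Sigma_0,U)\ge lkP-2rkm-o(m).\tag{14}$$

Every further branch, appended on its own, has increments satisfying

$$H(u_1,\dots,u_t\mid M,\Sigma_0,U)\ge tlP-km.\tag{15}$$

### A.5 A Short Description of the Matrix

Fix an outcome and append one branch to this list. Its *type* is the $t$-tuple of the parents $\pi(q)$ of its addresses, with every parent inside the new branch replaced by $0$. There are at most $(2rt+1)^t\le k^{2t}$ types.

The window is not covered. So for some type, no subspace of dimension at most $r$ is within $k^{-4}$ of all informative points in branches of that type. From those branches, select informative points $\bar y^{(1)},\dots,\bar y^{(r)}$ successively, each farther than $k^{-4}$ from the span of its predecessors. Fixed tie-breaking makes these choices random variables. The least singular value of the matrix formed by these points is bounded below independently of $m$.

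Let $\Sigma$ consist of $\Sigma_0$, $U$, the pairs $(\pi(q),j_q)$ of the old list, and the selected type. By (7), it determines an $l\times t$ matrix $W$ whose columns approximate $\psi$ within $O(2^{-P})$ at the addresses named by the type. The same variable $X_0=(\Sigma,[M^TW])$ therefore serves all $r$ selected branches.

For $1\le\alpha\le r$, let $\hat y_\alpha$ be $\bar y^{(\alpha)}$ rounded to $m$ fractional bits. Let $Z_\alpha$ consist of $\hat y_\alpha$ and $M\hat y_\alpha$, also rounded to $m$ fractional bits. Then

$$H(Z_\alpha)\le2lm,\qquad H(Z_\alpha\mid M)\le km+O(1).$$

By (14) and (15), Lemma 10 applies to $Z_\alpha$ and the increments of its branch, with

$$D=2rkm+o(m),\qquad\Delta=2km+o(m).$$

Write $X_t^\alpha$ for the resulting variable $X_t$. The lemma gives

$$\sum_{s=1}^SI(Z_\alpha;X_t^\alpha\mid X_0,Q_s)\le6lkm+4rkm+2tlm+o(m)\le7lkm.\tag{16}$$

By (7), $X_t^\alpha$ and the hint supply the approximations of both $\psi$ and $M^T\psi$ that are needed to replay this branch. The replay does not otherwise use $M$. With $O(1)$ more bits, it identifies the selected query $(y,\xi)$. That query is informative and $\rho_i\ge2^{-m}$, so

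$$M\bar y^{(\alpha)}=(\xi-Mc_i)/\rho_i+O(2^{-m}).$$

The snapshot contains $Mc_i$ to sufficient accuracy. Hence $H(Z_\alpha\mid X_t^\alpha)\le km/2+O(1)$.

Combine this with (16), use $S\ge l/5$, and average over $s$. There is one $s\le S$ such that

$$H(Z_1,\dots,Z_r\mid X_0,Q_s)\le36rkm.\tag{17}$$

Given $(\Sigma,G)$, choose an orthonormal basis of $\mathbb R^l$ whose first $s+t$ vectors span a space containing the columns of $W$ and $G_1,\dots,G_s$. We describe $M$ in three parts.

1. Give $[M^To]$ for each of the first $s+t$ basis vectors $o$. This takes $(s+t)kP+O(1)$ bits and determines $(X_0,Q_s)$ up to $O(1)$ bits.
2. Give $Z_1,\dots,Z_r$. By (17), their conditional entropy is at most $36rkm+O(1)$.
3. For each remaining basis vector $o$, the projection of $M^To$ onto the $r$-dimensional span of the $\hat y_\alpha$ is now known within $O(2^{-m})$. Thus $kP-rm+O(1)$ bits determine $[M^To]$.

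These data determine $M$ up to $O(1)$ bits, so

$$H(M\mid\Sigma,G)\le lkP+36rkm-(l-s-t)rm+O(1).$$

On the other hand, $G$ is independent of the other variables, and $\Sigma$ adds only $o(m)$ bits to $(\Sigma_0,U)$. By (14), the left side is at least $lkP-2rkm-o(m)$. Hence $l-s-t\le38k+o(1)$.

But $l-s-t\ge l/2\ge49k$. This contradiction for large $m$ proves Proposition 8 and completes the proof of Theorem 2. ∎
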